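# Can prophets profit without knowing the score?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Kagan, Sun, Wu and Xu (2026) showed that a forecaster who beats a prediction market under a proper scoring rule earns positive expected profit from a "proper" bet. The bet is built from that rule, and the guarantee needs a sufficiently liquid market. We remove both requirements. For a known rule, we find the exact profit that an accuracy edge guarantees. Its sign depends on the bid-ask spread and not on the depth of the book. Our main result is a single strategy for a sequence of $T$ events that knows neither the rule nor the liquidity and never loses more than a fixed stake. For every continuous proper rule and every bet size simultaneously, it earns the profit of proper betting, less an $o(T)$ deduction from the score gap. For $K\ge3$ outcomes and $\alpha$-Hölder rules, the optimal deduction has exponent
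$$\frac{(K-2)(1+\alpha)}{(K-2)(1+\alpha)+2\alpha}.$$
For $K\ge4$, our upper and lower bounds match up to constants for every modulus of continuity. The proof rests on a sharp entropy bound for gradients of convex functions.

## 1 Introduction

A prediction market is supposed to pay those who know more than its prices do. In Hanson's (2003) market makers it does so by design, since a trader's profit is the score improvement that the trade produces. An order book has no scoring rule built into it, so a good forecaster must still decide what to buy and how much.

Gu et al. (2026) gave an answer for general markets. If a proper rule has convex potential $G$, their *proper bet* for a forecast $\mathbf p$ and a price $\mathbf q$ is $\nabla G(\mathbf p)-\nabla G(\mathbf q)$. Their main theorem states that
$$\text{profit}=\text{score gap}+\text{Bregman divergence}-\text{liquidity loss}.$$
A positive score gap therefore yields a profit whenever the divergence covers the liquidity loss. The same identity holds for realized profit over a sequence of events.

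This leaves three difficulties. The trader must name in advance a rule under which the forecasts will win, and naming the wrong one can lose money (Example 1). The liquidity condition can fail, and repairing it event by event can also lose money (Example 2). Finally, nothing limits the losses along the way. Gu et al. list data-adaptive choice of the rule and control of risk among their open directions.

We first settle the role of liquidity when the rule is known.

> **Theorem (informal version of Theorem 1).** The largest expected profit that any strategy can guarantee from a given score gap is that of proper betting at the best common scale. It is positive if and only if the gap plus the divergence exceeds the cost of crossing the spread.

That scale depends on the rule, on the size of the edge and on all future order books. **Our main contribution** is a strategy that needs none of this information.

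> **Theorem (informal version of Theorem 2).** There is one strategy that never loses more than one dollar and has the following guarantee on every sequence of order books and outcomes. For every continuous proper rule and every scale, both chosen in hindsight, it earns what proper betting would have earned if the score gap were smaller by an explicit $o(T)$ term.

This deduction is the price of not knowing the rule, and our third result shows that it must be paid.

> **Theorem (informal version of Theorem 3).** For $\alpha$-Hölder rules, the total score gap that a trader with bounded capital needs in order to profit without knowing the rule is $T^{r(K,\alpha)}$, where
> $$r(2,\alpha)=\frac1{2+\alpha},\qquad r(K,\alpha)=\frac{(K-2)(1+\alpha)}{(K-2)(1+\alpha)+2\alpha}\quad(K\ge3).\tag{1}$$

The bounds match up to constants, except for a logarithmic factor when $K=2$ or $(K,\alpha)=(3,1)$. For $K\ge3$ we treat every modulus of continuity. Continuity itself cannot be dropped (Proposition 2).

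### 1.1 Additional related work

**Betting strategies.** Mixing fixed-fraction bettors goes back to Kelly (1956) and Cover (1991). Betting against forecasts with continuous test functions is central to defensive forecasting (Vovk et al., 2005). Henzi and Ziegel (2022) and Choe and Ramdas (2024) compare forecasters through frictionless bets. A version of the paper of Gu et al. also observes that a small multiple of a single proper bet is profitable when price impact vanishes for small orders. Theorem 1 adds spreads, the exact value and the converse. Its proof uses standard duality, as in Föllmer and Schied (2002) and Grünwald and Dawid (2004).

**Guarantees for many scoring rules.** U-calibration (Kleinberg et al., 2023) and proper calibeating (Foster and Hart, 2026) seek forecasts that are good under many rules at once. The closest work is that of Liu, Luo and Ratliff (2026) on omniprediction with binary outcomes. They prove a tight $\tilde\Theta(T^{1/3})$ regret bound for mixable rules, which include Lipschitz rules, and impossibility for all bounded rules. They note that their threshold basis has no multiclass counterpart. Our binary arguments use the same basis (Schervish, 1989), and our binary lower bound and Proposition 2 parallel their constructions. In particular, $r(2,1)=1/3$ is their exponent. We go further by treating rougher rules, any number of outcomes, trading costs and a finite bankroll.

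**Online nonparametric learning.** Our strategy combines coin betting (Orabona and Pál, 2016), addition of parameter-free learners (Cutkosky, 2019) and chaining (Gaillard and Gerchinovitz, 2015). Liautaud et al. (2024) combine such tools for Hölder regression. Treating $\nabla G$ as an arbitrary Hölder map gives the exponent $1-\alpha/(K-1)$ for $K\ge3$ (Rakhlin and Sridharan, 2015). The exponent (1) is strictly smaller for every $\alpha<1$. For example, it is $3/5$ rather than $3/4$ when $K=3$ and $\alpha=1/2$. The new ingredients are the entropy bound of Lemma 1 and the matching construction of Theorem 3.

## 2 Preliminaries

**Notation.** An event has $K\ge2$ outcomes, and $d=K-1$. We record a probability vector by its first $d$ coordinates, so the simplex is $\Delta=\{\mathbf x\in\mathbb R^d_{\ge0}:\sum_kx_k\le1\}$. Outcome $y$ corresponds to the vertex $\mathbf 1_y$, which is the basis vector $\mathbf e_y$ for $y\le d$ and $\mathbf 0$ for $y=K$. Up to cash, a position is a vector $\mathbf s\in\mathbb R^d$ that pays $\mathbf s\cdot\mathbf 1_y$. The norm $\|\cdot\|$ is the maximum norm, so $|\mathbf s\cdot(\mathbf 1_y-\mathbf r)|\le2\|\mathbf s\|$ for all $\mathbf r\in\Delta$.

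Forecasts and quoted prices lie in a fixed compact convex set $X\subseteq\Delta$ with nonempty interior. This may be all of $\Delta$, or the vectors whose $K$ probabilities are all at least one tick. Fix $\mathbf x_0$ and $\zeta>0$ such that $X$ contains the cube of radius $2\zeta$ about $\mathbf x_0$. The letter $c$ denotes positive constants that depend only on $K$ and $X$ and may change from line to line. Constants $c_\alpha$ may also depend on $\alpha$.

**Prediction markets.** A market with quote $\mathbf q$ is a convex cost function $C:\mathbb R^d\to\mathbb R$ satisfying
$$\mathbf s\cdot\mathbf q\;\le\;C(\mathbf s)\;\le\;\max_y\mathbf s\cdot\mathbf 1_y.\tag{2}$$
Its *liquidity loss* is $L(\mathbf s)=C(\mathbf s)-\mathbf s\cdot\mathbf q$, and it is *frictionless* if $L=0$. The model covers automated market makers, as well as order books with spreads, per-share fees and finite depth (Appendix A).

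By (2), $C(\mathbf 0)=0$. The conjugate $C^*$ is nonnegative, vanishes at $\mathbf q$, and is infinite outside $\Delta$. Hence every subgradient of $C$ lies in $\Delta$. We call a subgradient at $\mathbf s$ a *marginal price* after buying $\mathbf s$. The set $\partial C(\mathbf 0)$ consists of the prices inside the spread.

**Scoring rules.** A proper scoring rule has the form $S(\mathbf p,y)=G(\mathbf p)+\nabla G(\mathbf p)\cdot(\mathbf 1_y-\mathbf p)$, where $G$ is convex and $\nabla G$ is a choice of subgradient. It is strictly proper when $G$ is strictly convex (Gneiting and Raftery, 2007). Its Bregman divergence is $D_G(\mathbf q,\mathbf p)=G(\mathbf q)-G(\mathbf p)-\nabla G(\mathbf p)\cdot(\mathbf q-\mathbf p)$.

**Definition 1 (Continuous rule).** A *modulus* is a concave increasing bijection $\omega:[0,1]\to[0,1]$. For $M>0$, a proper rule is *$(M,\omega)$-continuous* if
$$\|\nabla G(\mathbf x)-\nabla G(\mathbf x')\|\le M\omega(\|\mathbf x-\mathbf x'\|)\qquad\text{for all }\mathbf x,\mathbf x'\in X.$$
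It is *$\alpha$-Hölder* if this holds with $\omega(u)=u^\alpha$, where $0<\alpha\le1$.

Every rule that is continuous on $X$ is $(M,\omega)$-continuous for some $M$ and $\omega$. A differentiable convex function has a continuous gradient. So if $X$ avoids the boundary of $\Delta$, the definition covers every differentiable potential, including the logarithmic one. On all of $\Delta$, the Brier and spherical rules are $1$-Hölder, and the Tsallis rule with potential $\sum_{k\le K}p_k^{1+\alpha}$ is $\alpha$-Hölder.

**Sequences of events.** At event $t$ the trader sees a forecast $\mathbf p_t$ and a quote $\mathbf q_t$, buys a position $\mathbf b_t$ for $C_t(\mathbf b_t)$, and then sees the outcome $y_t$. The trader's total profit is $\Pi_T=\sum_{t\le T}[\mathbf b_t\cdot\mathbf 1_{y_t}-C_t(\mathbf b_t)]$. For a given rule, let $\mathbf s_t=\nabla G(\mathbf p_t)-\nabla G(\mathbf q_t)$ be the proper bet, and put
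$$\Gamma_T=\sum_{t\le T}[S(\mathbf p_t,y_t)-S(\mathbf q_t,y_t)],\qquad \mathcal D_T=\sum_{t\le T}D_G(\mathbf q_t,\mathbf p_t),\qquad \mathcal L_T(\lambda)=\sum_{t\le T}L_t(\lambda\mathbf s_t).$$

**Proposition 1 (Gu et al., 2026).** For every outcome $y$,
$$S(\mathbf p_t,y)-S(\mathbf q_t,y)=\mathbf s_t\cdot(\mathbf 1_y-\mathbf q_t)-D_G(\mathbf q_t,\mathbf p_t).\tag{3}$$
Consequently the bets $\lambda\mathbf s_t$ earn $\lambda(\Gamma_T+\mathcal D_T)-\mathcal L_T(\lambda)$.

To check (3), write $S(\mathbf p,y)=G(\mathbf q)-D_G(\mathbf q,\mathbf p)+\nabla G(\mathbf p)\cdot(\mathbf 1_y-\mathbf q)$ and subtract $S(\mathbf q,y)$.

## 3 A theory of rule-free betting for prediction markets

Two examples show that both the rule and the scale matter.

**Example 1 (Betting by the wrong rule can lose).** Listing all three coordinates, take $\mathbf p=(0.70,0.29,0.01)$, $\mathbf q=(0.5,0.4,0.1)$ and ground truth $\mathbf p^*=(0.7,0.1,0.2)$. The forecaster wins under the Brier rule, because the squared Euclidean distances to $\mathbf p^*$ are $0.0722$ and $0.14$. Yet in a frictionless market the logarithmic proper bet has expected profit $\sum_k(p_k^*-q_k)\log(p_k/q_k)\approx-0.066$.

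**Example 2 (Sizing each bet to its book can lose).** Take two binary events with forecast $0.6$, quote $0.5$, and ground truths $0.9$ and $0.3$. For $G(x)=x^2$, each proper bet is $0.2$, each divergence is $0.01$, and the total expected gap is $0.02$. Let $L_1(s)=1.25s^2$ for $|s|\le0.2$, and let $L_2=0$. Proper betting earns $-0.01$ in expectation. Shrinking the first bet by a factor of five, so that its scaled divergence covers its liquidity loss, earns $-0.026$. Scaling both bets by $0.4$ earns $0.008$.

### 3.1 The exact liquidity condition

Fix a proper rule, together with the forecasts, quotes and cost functions of $T\ge1$ events. A profile $P=(\mathbf p_1^*,\dots,\mathbf p_T^*)\in\Delta^T$ of ground truths generates independent outcomes, with expected score gap $\Gamma(P)=\mathbb E_P\Gamma_T$. For $\gamma\le\max_P\Gamma(P)$, define
$$V(\gamma)=\sup_{\text{strategies}}\;\inf_{P:\,\Gamma(P)\ge\gamma}\mathbb E_P\Pi_T.$$
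Here a strategy knows everything except $P$, and it may randomize and react to past outcomes. The cost of crossing the spread at event $t$ is
$$\mathrm{spr}_t=\max_{\mathbf r\in\partial C_t(\mathbf 0)}\mathbf s_t\cdot(\mathbf r-\mathbf q_t).$$

**Theorem 1 (Value of an accuracy edge).** *We have*
$$V(\gamma)=\sup_{\lambda\ge0}\big\{\lambda(\gamma+\mathcal D_T)-\mathcal L_T(\lambda)\big\}.\tag{4}$$
*This is positive if and only if $\gamma+\mathcal D_T>\sum_t\mathrm{spr}_t$. Otherwise there is a profile with $\Gamma(P)\ge\gamma$ under which no strategy has positive expected profit.*

*Proof.* Proposition 1 gives "$\ge$" in (4). For the converse, $\mathbf b_t$ is independent of $y_t$, so every strategy has $\mathbb E_P\Pi_T\le\sum_tC_t^*(\mathbf p_t^*)$. Thus
$$V(\gamma)\le\varphi(\gamma):=\inf\Big\{\sum_tC_t^*(\mathbf p_t^*):\Gamma(P)\ge\gamma\Big\},$$
where $\inf\emptyset=\infty$. The function $\varphi$ is nonnegative and convex. By compactness of $\Delta^T$, it is lower semicontinuous and the infimum is attained when finite. Taking $\mathbf p_t^*=\mathbf q_t$ shows that $\varphi=0$ on $(-\infty,-\mathcal D_T]$, so $\varphi^*(\lambda)=\infty$ for $\lambda<0$. For $\lambda\ge0$, equation (3) and $C_t^{**}=C_t$ give
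$$\varphi^*(\lambda)=\sup_P\Big\{\lambda\Gamma(P)-\sum_tC_t^*(\mathbf p_t^*)\Big\}=\mathcal L_T(\lambda)-\lambda\mathcal D_T.$$
Now $\varphi=\varphi^{**}$ proves (4) and shows that $V(\gamma)=\varphi(\gamma)$.

The objective in (4) is concave, vanishes at $\lambda=0$, and has right derivative $\gamma+\mathcal D_T-\sum_t\mathrm{spr}_t$ there. This gives the criterion. If the criterion fails, take a profile attaining $\varphi(\gamma)=0$. ∎

**Remark 1.** Convexity gives $\mathrm{spr}_t\le L_t(\mathbf s_t)$. Thus, already for one event, Theorem 1 replaces the sufficient condition $D_G(\mathbf q,\mathbf p)\ge L(\mathbf s)$ of Gu et al. by an exact one. Depth affects how much an edge is worth, but only the spread can make it worthless.

### 3.2 Universal betting and its profitability

We now construct a strategy that approaches (4) without being told the rule, the gap or the books. It uses a countable indexed family $\mathcal H$ of *basic bets* $h:X\times X\to\mathbb R^d$ with $\|h\|\le1$. These carry positive weights $\mu(h)$ that sum to at most $1$.

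**Definition 2 (Universal betting).** For each $h\in\mathcal H$ and each $\beta\in\{\frac14,\frac18,\dots\}$, open an account with balance $W_0^{h,\beta}=\mu(h)\beta$. At event $t$, buy
$$\mathbf b_t=\sum_{h,\beta}\beta\,W_{t-1}^{h,\beta}\,h(\mathbf p_t,\mathbf q_t).$$
Record a marginal price $\mathbf r_t\in\partial C_t(\mathbf b_t)$. When the event resolves, set
$$W_t^{h,\beta}=W_{t-1}^{h,\beta}\big(1+\beta\,h(\mathbf p_t,\mathbf q_t)\cdot(\mathbf 1_{y_t}-\mathbf r_t)\big).$$

Each multiplier lies in $[\frac12,\frac32]$, so balances stay positive and the series converges. The accounts are charged the marginal price rather than the quote, which is how the strategy learns about liquidity.

**Basic bets for $K=2$.** Write $X=[x_-,x_+]$ and $\theta_{m,i}=x_-+i2^{-m}(x_+-x_-)$. For $m\ge1$ and $1\le i\le2^m$, include
$$h_{m,i}(p,q)=\mathbb I\{p\ge\theta_{m,i}\}-\mathbb I\{q\ge\theta_{m,i}\}$$
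with weight $4^{-m}$.

**Basic bets for $K\ge3$.** Here we need small covers of the possible gradient fields. For $\epsilon,\delta\in(0,1]$, let $\mathcal G(\epsilon,\delta)$ consist of the potentials of continuous proper rules such that $G(\mathbf x_0)=0$, $\|\nabla G\|\le1$ on $X$, and $\|\nabla G(\mathbf x)-\nabla G(\mathbf x')\|\le\epsilon$ whenever $\|\mathbf x-\mathbf x'\|\le\delta$.

**Lemma 1 (Entropy of gradient fields).** *Let $K\ge3$. There is a finite set $\mathcal N(\epsilon,\delta)$ of vector fields with*
$$\log|\mathcal N(\epsilon,\delta)|\le c\,\epsilon^{-1}(\epsilon\delta)^{-(K-2)/2}$$
*such that the gradient of every $G\in\mathcal G(\epsilon,\delta)$ is within $6\epsilon$ of one of them, uniformly on $X$.*

The idea is to describe $G$ by $O(1/\epsilon)$ partial Legendre transforms, each of which is a convex function of one fewer variable.

*Proof.* We use the following theorem of Bronshtein (1976); see also Gao and Wellner (2017). For fixed $n\ge1$ and $B$, and all $\eta\in(0,1]$, the convex $B$-Lipschitz functions $[0,1]^n\to[-B,B]$ can be covered by $\exp(O_{n,B}(\eta^{-n/2}))$ balls of radius $\eta$ in the supremum norm.

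Extend $G$ to $\mathbb R^d$ as the supremum of its tangent planes at points of $X$. The extension is convex and $d$-Lipschitz. For $k\le d$ and $v\in\epsilon\mathbb Z\cap[-1,1]$, define
$$F_{k,v}(\mathbf x_{-k})=\min_{x_k\in[0,1]}\{G(\mathbf x)-vx_k\}.$$
This function is convex on $[0,1]^{d-1}$, $d$-Lipschitz, and bounded by $d+1$. Put $\delta'=\zeta\delta$ and fix a Bronshtein cover of radius $\eta=\epsilon\delta'/4$. The *code* of $G$ lists, for each $(k,v)$, one ball containing $F_{k,v}$. The number of codes satisfies the stated bound. Let $\mathcal N(\epsilon,\delta)$ contain the gradient of one potential for each code that occurs. It remains to compare two potentials $G$ and $\tilde G$ with the same code.

First let $\mathbf x$ be a point whose cube of radius $2\delta'$ lies in $X$. Suppose that $\partial_k\tilde G(\mathbf x)\ge\partial_kG(\mathbf x)+4\epsilon$ for some $k$. Choose $v\in\epsilon\mathbb Z$ with
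$$\partial_kG(\mathbf x)+\epsilon\le v\qquad\text{and}\qquad v+\epsilon\le\partial_k\tilde G(\mathbf x)-\epsilon.$$
Both $v$ and $v+\epsilon$ lie in $[-1,1]$. Restrict $G$ and $\tilde G$ to the line through $\mathbf x$ in direction $k$, and let $\xi\in[0,1]$ be the coordinate along it.

The derivative of $G$ at $\xi=x_k+\delta'$ is at most $v$. So $G-v\xi$ has a minimizer $\xi\ge x_k+\delta'$. Using this point in the definition of $F_{k,v+\epsilon}$ gives
$$F_{k,v}(\mathbf x_{-k})-F_{k,v+\epsilon}(\mathbf x_{-k})\ge\epsilon(x_k+\delta').$$
The derivative of $\tilde G$ at $\xi=x_k-\delta'$ is at least $v+\epsilon$. So $\tilde G-(v+\epsilon)\xi$ has a minimizer $\xi\le x_k-\delta'$, which gives
$$\tilde F_{k,v}(\mathbf x_{-k})-\tilde F_{k,v+\epsilon}(\mathbf x_{-k})\le\epsilon(x_k-\delta').$$
The two left sides differ by at least $2\epsilon\delta'$, while equality of the codes allows at most $4\eta=\epsilon\delta'$. This contradiction, together with symmetry, shows that $\|\nabla G(\mathbf x)-\nabla\tilde G(\mathbf x)\|\le4\epsilon$.

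For an arbitrary $\mathbf x\in X$, apply this at $\mathbf x'=\mathbf x+\delta(\mathbf x_0-\mathbf x)$, whose cube of radius $2\delta'$ lies in $X$. Since $\|\mathbf x-\mathbf x'\|\le\delta$, moving back to $\mathbf x$ changes each gradient by at most $\epsilon$. ∎

For $j,m\ge0$, write $\mathcal N_{j,m}=\mathcal N(2^{-j},2^{-m})$. Let $\mathcal U$ be the disjoint union of these sets and the zero field. Give the zero field weight $\nu(0)=1/2$, and give each $f\in\mathcal N_{j,m}$ weight $\nu(f)=2^{-j-m-3}/|\mathcal N_{j,m}|$. These weights sum to $1$. Whenever $f\in\mathcal N_{j,m}$ and $f'\in\mathcal U$ satisfy $\sup_X\|f-f'\|\le18\cdot2^{-j}$, include the basic bet
$$h_{f,f'}(\mathbf p,\mathbf q)=\frac{(f-f')(\mathbf p)-(f-f')(\mathbf q)}{36\cdot2^{-j}}$$
with weight $\nu(f)\nu(f')$. This completes the strategy, which depends only on $K$ and $X$.

To state its guarantee for $K\ge3$, let
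$$H(\epsilon)=\frac1\epsilon\big(\epsilon\,\omega^{-1}(\epsilon)\big)^{-(K-2)/2},$$
and let $\epsilon_T\in(0,1]$ solve $H(\epsilon_T)=T$. Then $\epsilon_T\to0$. For $\alpha$-Hölder rules, $T\epsilon_T=T^{r(K,\alpha)}$.

**Theorem 2 (Profitability of universal betting).** *On every sequence of forecasts, quotes, cost functions and outcomes, universal betting satisfies $\Pi_T\ge-1$ for all $T$. Moreover, for every $T$, every $(M,\omega)$-continuous proper rule and every $\lambda>0$,*
$$\Pi_T\;\ge\;\lambda\big(\Gamma_T+\mathcal D_T-R_T\big)-\mathcal L_T(\lambda)-1.\tag{5}$$
*Here $R_T=cM(E_T+\sqrt{T\Lambda}+\Lambda)$, where $\Lambda=\log((e+\lambda M)T)$ and*
$$E_T=\begin{cases}T\epsilon_T,&K\ge4,\\ T\epsilon_T\log(2T),&K=3,\\ \min_{1\le m\le T}\{\sqrt{Tm}+T\omega(2^{-m})\},&K=2.\end{cases}$$
*In every case $E_T=o(T)$. For $\alpha$-Hölder rules there are two refinements.*

*(a) If $K=3$ and $\alpha<1$, the factor $\log(2T)$ can be replaced by $c_\alpha$.*

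*(b) If $K=2$, then (5) also holds with*
$$R_T=\tfrac12\mathcal D_T+c_\alpha M\big(T^{\frac1{2+\alpha}}\Lambda^{\frac{1+\alpha}{2+\alpha}}+\Lambda\big).$$

*Proof.* Put $\mathbf z_t=\mathbf 1_{y_t}-\mathbf r_t$ and $W_t=\sum_{h,\beta}W_t^{h,\beta}$. Then $W_0\le1$ and $W_t-W_{t-1}=\mathbf b_t\cdot\mathbf z_t$. For every position $\mathbf s$, the subgradient inequality at $\mathbf b_t$ gives
$$\mathbf b_t\cdot\mathbf 1_{y_t}-C_t(\mathbf b_t)\;\ge\;\mathbf s\cdot\mathbf 1_{y_t}-C_t(\mathbf s)+(\mathbf b_t-\mathbf s)\cdot\mathbf z_t.\tag{6}$$
Taking $\mathbf s=\mathbf 0$ and summing gives $\Pi_T\ge W_T-W_0\ge-1$. The next lemma reduces the rest of the theorem to an approximation problem.

**Lemma 2 (Replication).** *Suppose that finitely many basic bets with distinct indices, and coefficients $a_h\ge0$, satisfy $\|\mathbf s_t-\sum_ha_hh(\mathbf p_t,\mathbf q_t)\|\le\epsilon$ for all $t\le T$. Then (5) holds with*
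$$R_T=2T\epsilon+c\sum_ha_h\big(\sqrt{\ell_hQ_h}+\ell_h\big),$$
*where $Q_h=\sum_{t\le T}\|h(\mathbf p_t,\mathbf q_t)\|^2$ and $\ell_h=\log\big((e+\lambda a_h)T/\mu(h)\big)$.*

*Proof of Lemma 2.* Sum (6) with $\mathbf s=\lambda\mathbf s_t$ and use Proposition 1:
$$\Pi_T\ge\lambda(\Gamma_T+\mathcal D_T)-\mathcal L_T(\lambda)-1+W_T-\lambda\sum_t\mathbf s_t\cdot\mathbf z_t.\tag{7}$$
Fix $h$ with $a:=\lambda a_h>0$, and let $Z_h=\sum_th(\mathbf p_t,\mathbf q_t)\cdot\mathbf z_t$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log W_T^{h,\beta}\ge\log(\mu(h)\beta)+\beta Z_h-4\beta^2Q_h.$$
Applying $x\ge\log x$ at $x=\beta W_T^{h,\beta}/a$ yields
$$aZ_h\le W_T^{h,\beta}+4a\beta Q_h+\frac a\beta\log\frac a{\mu(h)\beta^2}.$$
Let $\beta_0=\min\{1/4,\sqrt{\ell_h/(4Q_h)}\}$, and choose the account with $\beta\in(\beta_0/2,\beta_0]$. As $Q_h\le T$ and $\ell_h\ge1$, we have $\beta^{-2}\le64T$. The last logarithm is therefore at most $6\ell_h$, and
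$$aZ_h\le W_T^{h,\beta}+ca\big(\sqrt{\ell_hQ_h}+\ell_h\big).$$
Now sum over $h$. The chosen accounts are distinct, so their balances total at most $W_T$. Also $\sum_t\mathbf s_t\cdot\mathbf z_t\le\sum_ha_hZ_h+2T\epsilon$. Substituting in (7) proves the lemma. ∎

We return to the theorem. Replacing $(G,\lambda)$ by $(G/M,\lambda M)$, we may assume $M=1$. Subtracting an affine function from $G$ changes none of the terms in (5). So we may also assume $G(\mathbf x_0)=0$ and $\nabla G(\mathbf x_0)=\mathbf 0$, whence $\|\nabla G\|\le1$ on $X$.

*The case $K\ge3$.* Choose $J\ge0$ with $\epsilon_T\le2^{-J}<2\epsilon_T$. For $0\le j\le J$, put $H_j=H(2^{-j})\le T$, and let $m_j$ be the least integer with $2^{-m_j}\le\omega^{-1}(2^{-j})$. Lemma 1 provides $f_j\in\mathcal N_{j,m_j}$ within $6\cdot2^{-j}$ of $\nabla G$. Set $f_{-1}=0$.

Each $h_j=h_{f_j,f_{j-1}}$ is then a basic bet. Since $1+j+m_j\le cH_j$, Lemma 1 also gives $\log(1/\mu(h_j))\le cH_j$. The sum
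$$\sum_{j=0}^J36\cdot2^{-j}h_j(\mathbf p_t,\mathbf q_t)=f_J(\mathbf p_t)-f_J(\mathbf q_t)$$
is within $12\cdot2^{-J}$ of $\mathbf s_t$. Apply Lemma 2, using $Q_{h_j}\le T$, $\ell_{h_j}\le c(H_j+\Lambda)$ and $H_j\le\sqrt{TH_j}$. The deduction is at most
$$c\Big(T\epsilon_T+\sqrt T\sum_{j=0}^J\sqrt{4^{-j}H_j}+\sqrt{T\Lambda}+\Lambda\Big).$$
Concavity of $\omega$ gives $\omega^{-1}(\epsilon/2)\le\omega^{-1}(\epsilon)/2$. Hence $4^{-j}H_j$ is multiplied by at least $2^{K-3}$ at each step, and its last value is at most $4\epsilon_T^2T$.

For $K\ge4$, the sum over $j$ is therefore at most $c\epsilon_T\sqrt T$. For $K=3$ it is at most $2(J+1)\epsilon_T\sqrt T$, and $2^J\le H_J\le T$. If $K=3$ and $\omega(u)=u^\alpha$ with $\alpha<1$, the growth factor is $2^{(1/\alpha-1)/2}>1$, which proves (a).

*The case $K=2$.* Fix $m\ge1$ and let $a_i=G'(\theta_{m,i})-G'(\theta_{m,i-1})$. These coefficients are nonnegative and sum to at most $1$. The step function $G'(x_-)+\sum_ia_i\mathbb I\{x\ge\theta_{m,i}\}$ is within $\omega(2^{-m})$ of $G'$. So $\sum_ia_ih_{m,i}(p_t,q_t)$ is within $2\omega(2^{-m})$ of $s_t$.

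At each event, the nonzero values $h_{m,i}(p_t,q_t)$ are all $1$ or all $-1$. Writing $\bar s=\frac1T\sum_t|s_t|\le1$, we obtain $\sum_ia_iQ_{h_{m,i}}\le T(\bar s+2\omega(2^{-m}))$. By Lemma 2 and Cauchy–Schwarz, the deduction is at most
$$c\Big(T\omega(2^{-m})+\sqrt{T(\bar s+\omega(2^{-m}))(m+\Lambda)}+m+\Lambda\Big).\tag{8}$$
This gives the stated $E_T$, and $m=\lceil\sqrt T\rceil$ shows that $E_T=o(T)$.

For (b), take $m=\lceil\alpha^{-1}\log_2(2T)\rceil$. Then (8) is at most $c_\alpha(\sqrt{T\Lambda\bar s}+\Lambda)$. The divergence $D_G(q_t,p_t)$ is the integral of $|G'(x)-G'(p_t)|$ over the interval between $p_t$ and $q_t$. This interval has length at least $|s_t|^{1/\alpha}$, and the integrand is at least $|s_t|/2$ within distance $(|s_t|/2)^{1/\alpha}$ of $q_t$. By Jensen's inequality, $\mathcal D_T\ge T(\bar s/2)^{1+1/\alpha}$. Substituting $\bar s=x(\Lambda/T)^{\alpha/(2+\alpha)}$ gives
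$$c_\alpha\sqrt{T\Lambda\bar s}-\tfrac12\mathcal D_T\le T^{\frac1{2+\alpha}}\Lambda^{\frac{1+\alpha}{2+\alpha}}\;\sup_{x\ge0}\Big\{c_\alpha\sqrt x-\tfrac12(x/2)^{1+1/\alpha}\Big\}.$$
The supremum is finite, which proves (b). ∎

**Remark 2.** At $\lambda=1$, inequality (5) recovers the profit formula of Gu et al. up to $R_T+1$, for all continuous rules at once. For general $\lambda$, its right side is the objective of (4) at $\gamma=\Gamma_T-R_T$, less the stake. Since (5) holds on every path, it also holds in expectation under any ground truths. There is no conflict with the uniqueness theorem of Gu et al., which concerns bets that depend only on the current pair $(\mathbf p,\mathbf q)$.

### 3.3 The price of not knowing the rule is (essentially) optimal

**Theorem 3 (Lower bounds).** *The following hold in frictionless markets.*

*(a) Let $K\ge3$, let $\omega$ be any modulus, and let $T\ge1$. There is a fixed schedule of $T$ forecasts and quotes with the following property. For every outcome sequence, some $(1,\omega)$-continuous strictly proper rule satisfies*
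$$S(\mathbf p_t,y_t)-S(\mathbf q_t,y_t)\ge c\,\epsilon_T\qquad\text{for every }t\le T.$$
*Hence, for every strategy, some outcome sequence and some such rule have $\Gamma_T\ge cT\epsilon_T$ and $\Pi_T\le0$.*

*(b) Let $K=2$ and let $T$ be sufficiently large. For every strategy that guarantees $\Pi_T\ge-1$, some sequence of events and some $\alpha$-Hölder strictly proper rule with $M=1$ have $\Gamma_T\ge cT^{1/(2+\alpha)}$ and $\Pi_T\le1$.*

For a randomized strategy, $\Pi_T$ here means its expected profit on the given sequence.

*Proof idea.* For (a), we concentrate the curvature of $G$ in about $1/\epsilon$ slabs of thickness $\delta=\omega^{-1}(\epsilon)$. Each slab can hold about $(\epsilon\delta)^{-(K-2)/2}$ disjoint bumps without loss of convexity. Each bump shifts the proper bet at one event by order $\epsilon$, with a sign that we are free to choose. Appendix B contains the full proof.

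For fixed $\lambda M$, Theorem 3 shows that the deduction in (5) cannot have smaller order, even if the whole divergence term is given up. For $K\ge4$ we have $H(\epsilon)\ge\epsilon^{-(K-1)}$, so $T\epsilon_T\ge T^{2/3}$ dominates the terms involving $\Lambda$. The optimal deduction is therefore $\Theta(MT\epsilon_T)$ for every modulus. The same holds for $K=3$ and Hölder rules with $\alpha<1$. For other moduli when $K=3$, and for Hölder rules when $K=2$, the bounds differ by a factor $O(\log T)$.

### 3.4 Implications for real markets

#### 3.4.1 Every persistent edge is profitable

**Corollary 1.** *Suppose that, under some $(M,\omega)$-continuous proper rule, $\Gamma_T\ge\gamma T$ for some $\gamma>0$ and all large $T$.*

*(a) Suppose that $L_t(\mathbf s)\le\bar L(\|\mathbf s\|)$ for all $t$, where $\bar L$ is nondecreasing and $\limsup_{u\downarrow0}\bar L(u)/u<\gamma/M$. Then universal betting has $\liminf_T\Pi_T/T>0$.*

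*(b) In frictionless markets, its profit grows exponentially in $T$.*

*Proof.* For (a), note that $\|\mathbf s_t\|\le M$, and apply (5) with a fixed $\lambda$ such that $\bar L(\lambda M)<\lambda\gamma$. For (b), take $\lambda=e^{\kappa T}$. Then $R_T\le cM(\sqrt\kappa+\kappa)T+o(T)$, which is eventually below $\gamma T/2$ if $\kappa>0$ is small. ∎

Part (a) includes $\bar L(u)=Au^2$ for arbitrarily large $A$, so the books may be as thin as one likes.

#### 3.4.2 Favored rules cost less

Suppose the trader favors a particular rule. Add $(\nabla G(\mathbf p)-\nabla G(\mathbf q))/M$ as a basic bet of weight $1/2$, and halve the other weights. Theorem 2 still holds. For the favored rule, Lemma 2 gives
$$R_T=c\Big(\sqrt{\Lambda\textstyle\sum_t\|\mathbf s_t\|^2}+M\Lambda\Big).$$
The Brier rule has $\|\mathbf s_t\|^2\le cD_G(\mathbf q_t,\mathbf p_t)$, so its deduction is at most $\frac12\mathcal D_T+c\Lambda$. Adapting to unknown liquidity with a one-dollar bankroll then costs half the divergence plus a logarithmic term.

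#### 3.4.3 Continuity is necessary

**Proposition 2.** *Let $K\ge2$. For every strategy that guarantees $\Pi_T\ge-1$ for all $T$, there are an infinite sequence of frictionless events and a bounded strictly proper rule such that $\liminf_T\Gamma_T/T>0$ and $\sup_T\Pi_T<\infty$.*

The proof, in Appendix B.3, is the classical bisection argument against online learning of thresholds. Liu et al. (2026) use the same argument for omniprediction.

## 4 Conclusion

A forecaster can turn accuracy into profit without knowing which continuous proper rule measures that accuracy, without deep markets, and without risking more than a fixed stake. The edge must cover the spread, as quantified by Theorem 1, and the price of not knowing the rule, as quantified by Theorems 2 and 3.

Some questions remain. For binary events and Hölder rules our proof uses polynomially many accounts, but for $K\ge3$ the covers are exponentially large, and we give no efficient implementation. The logarithmic gaps for $K\le3$ are open. Theorem 2 also assumes that each event resolves before the next is traded, and it would be useful to allow overlapping events.

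## A Market designs as cost functions

**Automated market makers.** At its current state, a cost-function market maker charges a convex cost whose gradients are probability vectors. This cost satisfies (2), with $\mathbf q$ the spot price.

**Order books.** Let $\hat C(\mathbf x)$ be the cost, including per-share fees, of acquiring a contract vector $\mathbf x\in\mathbb R^K$ from finitely many resting orders. Set it to $+\infty$ beyond the available depth. This function is polyhedral and convex, and it is at least the value of $\mathbf x$ at any quote $\mathbf q$ inside the spread. Define
$$C(\mathbf s)=\min\big\{\hat C(\mathbf x)+v:\ \mathbf x\in\mathbb R^K,\ v\in\mathbb R,\ x_y+v\ge\mathbf s\cdot\mathbf 1_y\text{ for all }y\big\}.$$
Then $C$ is convex. Taking $\mathbf x=\mathbf 0$ gives the upper bound in (2), and averaging the constraints under $\mathbf q$ gives the lower bound.

Executing a minimizer earns at least $\mathbf s\cdot\mathbf 1_y-C(\mathbf s)$. Conversely, any trade $\mathbf x$ earns at most this amount for the position $s_k=x_k-x_K$. So both directions of our results apply to the actual book.

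**Other price-impact functions.** Gu et al. also allow monotone price-impact fields that are not gradients, for which $\hat C$ need not be convex. Theorem 1 still holds if $C$ is built from the convex envelope of $\hat C$. The envelope is a lower bound on the cost, and randomized orders approach it in expectation. The pathwise guarantee of Theorem 2 is claimed only for convex costs.

## B Omitted proofs

Both parts of Theorem 3 use the following estimate. Let $\epsilon\in(0,1]$ and $\delta=\omega^{-1}(\epsilon)\le\epsilon$. Let $I\subset\mathbb R$ be the set of points within distance $\delta$ of $x_{0,1}+4\epsilon\mathbb Z$. Then every interval $U$ of length $u\le1$ satisfies
$$\frac\epsilon\delta\,|I\cap U|\le5\omega(u).\tag{9}$$
Indeed, if $u\le\delta$, the left side is at most $\epsilon u/\delta\le\omega(u)$, by concavity. If $u>\delta$, then $U$ meets at most $u/(4\epsilon)+2$ components of $I$. The left side is then at most $u/2+4\epsilon\le5\omega(u)$.

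Frictionless profit is linear in the order, so throughout this appendix we may replace a randomized strategy by its mean.

### B.1 Proof of Theorem 3(a)

**The schedule.** Fix a smooth function $\phi$ with compact support in $(-1,1)^d$ such that its Hessian has spectral norm at most $1/2$ and $\nabla\phi(\mathbf 0)=\tau\mathbf e_1$ for some $\tau\in(0,1]$. Put $A=4/(\tau\zeta)$. For a small constant $\kappa\le\zeta/A$, set
$$\epsilon=\kappa\epsilon_T,\qquad\delta=\omega^{-1}(\epsilon),\qquad w=A\sqrt{\epsilon\delta}.$$
Then $\delta\le w\le\zeta$ and $\delta\le1/A$.

The number of points of the lattice $\mathbf x_0+(4\epsilon\mathbb Z)\times(4w\mathbb Z)^{d-1}$ within distance $\zeta$ of $\mathbf x_0$ is at least
$$\frac\zeta{4\epsilon}\Big(\frac\zeta{4w}\Big)^{d-1}=cH(\epsilon)\ge\frac{cT}\kappa.$$
For small $\kappa$ this is at least $T$. Let $\mathbf p_1,\dots,\mathbf p_T$ be distinct such points, and let $\mathbf q_t=\mathbf p_t+w\mathbf e_2$. All these points lie in $X$, and their first coordinates lie in $[\zeta,1-\zeta]$.

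**The rules.** Let $\Psi$ be a function with Lipschitz derivative such that $\Psi''=1+(\epsilon/\delta)\mathbb I_I$ almost everywhere. Let $B=\mathrm{diag}(\delta,w,\dots,w)$. For $\sigma\in\{\pm1\}^T$, define
$$G_\sigma(\mathbf x)=\Psi(x_1)+\frac1{2A^2}\sum_{k=2}^dx_k^2+\epsilon\delta\sum_{t=1}^T\sigma_t\,\phi\big(B^{-1}(\mathbf x-\mathbf p_t)\big).$$
The bumps have disjoint supports, all contained in $\{x_1\in I\}$. On each support, the first two terms have Hessian $\mathbf e_1\mathbf e_1^\top+\epsilon\delta B^{-2}$, while the bump has Hessian at least $-\frac12\epsilon\delta B^{-2}$. Thus $G_\sigma$ has a Lipschitz gradient, and almost everywhere its Hessian is at least $1/(2A^2)$ times the identity. So $G_\sigma$ is strictly convex.

Now consider two points at distance $u\le1$. By (9), the gradient of the first two terms changes by at most $6\omega(u)$. The sum of the bumps has first derivatives bounded by $c\epsilon$ and second derivatives bounded by $c\epsilon/\delta$. Its gradient therefore changes by at most $c\min\{\epsilon,\epsilon u/\delta\}\le c\,\omega(u)$. Hence $G_\sigma$ defines a $(c,\omega)$-continuous strictly proper rule.

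**The score gap.** The point $\mathbf q_t$ lies outside the support of every bump and has the same first coordinate as $\mathbf p_t$. Therefore
$$\mathbf s_t=\sigma_t\tau\epsilon\,\mathbf e_1-\frac w{A^2}\,\mathbf e_2,$$
and
$$D_{G_\sigma}(\mathbf q_t,\mathbf p_t)\le D_{G_\sigma}(\mathbf q_t,\mathbf p_t)+D_{G_\sigma}(\mathbf p_t,\mathbf q_t)=\mathbf s_t\cdot(\mathbf p_t-\mathbf q_t)=\epsilon\delta.$$
Given the outcomes, choose $\sigma_t=1$ if $y_t=1$, and $\sigma_t=-1$ otherwise. By (3), the score gap at event $t$ is at least
$$\tau\epsilon\zeta-\frac w{A^2}-\epsilon\delta\;\ge\;\epsilon\Big(\tau\zeta-\frac2A\Big)=\frac{\tau\zeta\epsilon}2.$$
Dividing $G_\sigma$ by a constant gives $M=1$ and proves the first assertion.

Finally, $\mathbf b_t\cdot(\mathbf 1_y-\mathbf q_t)$ has mean zero when $y\sim\mathbf q_t$. So at each event some outcome gives the trader a nonpositive profit. Choosing these outcomes in turn gives $\Pi_T\le0$. ∎

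### B.2 Proof of Theorem 3(b)

Put $\delta=T^{-1/(2+\alpha)}$ and $\epsilon=\delta^\alpha$. Let $\xi_1,\dots,\xi_N$ be the points of $x_0+4\epsilon\mathbb Z$ within distance $\zeta$ of $x_0$. For large $T$, we have $\delta\le\zeta$ and $\zeta/(4\epsilon)\le N\le1/\epsilon$.

Let $Z$ be a centered binomial variable with $n$ trials and parameter in $[\zeta,1-\zeta]$. Then $\mathbb EZ^2\ge n\zeta/2$ and $\mathbb EZ^4\le3n^2$. By Hölder's inequality,
$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge c_0\sqrt n$$
for a constant $c_0\in(0,1]$. Take $n=\lfloor c_0^2\delta^{-2}\rfloor$, so that $Nn\le T$.

Block $i$ consists of $n$ events with quote $\xi_i$ and forecast $\xi_i+\delta$. In the remaining events the forecast equals the quote. Draw the outcomes independently according to the quotes, and let $Z_i$ be the sum of $\mathbb I\{y_t=1\}-\xi_i$ over block $i$.

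After seeing the outcomes, let $G''=\epsilon/\delta$ on $[\xi_i,\xi_i+\delta]$ for each $i$ with $Z_i>n\delta/2$, and let $G''=0$ elsewhere. By (9), the resulting rule is $\alpha$-Hölder with $M=5$. In a selected block, each proper bet equals $\epsilon$ and each divergence equals $\epsilon\delta/2$. In the other blocks both vanish. Hence
$$\Gamma_T=\epsilon\sum_{i=1}^N(Z_i-n\delta/2)_+.$$
The summands are independent. Each has mean at least $c_0\sqrt n/2$, because $n\delta\le c_0\sqrt n$, and variance at most $n$. By Chebyshev's inequality, for large $T$ the event
$$\Gamma_T\ge\epsilon Nc_0\sqrt n/4\ge c/\delta$$
has probability at least $1/2$. The variable $1+\Pi_T$ is nonnegative and has mean $1$, so some outcome sequence in this event has $\Pi_T\le1$.

To finish, add a sufficiently small multiple of $x^2$ to $G$, which makes the rule strictly proper, and divide by $6$. ∎

### B.3 Proof of Proposition 2

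Let every quote be $\mathbf x_0$, and draw the outcomes independently from $\mathbf x_0$. Start with the interval $U_1=[x_{0,1}+\zeta/2,\ x_{0,1}+\zeta]$. The forecast $\mathbf p_t$ agrees with $\mathbf x_0$ except that its first coordinate is the midpoint of $U_t$. Let $U_{t+1}$ be the closed lower third of $U_t$ if $y_t=1$, and the closed upper third otherwise.

These intervals shrink to a point $\theta\le1-\zeta$. By construction, $p_{t,1}>\theta$ when $y_t=1$, and $p_{t,1}<\theta$ otherwise.

For $\kappa>0$, the potential $G(\mathbf x)=(x_1-\theta)_++\kappa\sum_kx_k^2$ defines a bounded strictly proper rule. Its score gap at event $t$ is at least $(1-\theta)\mathbb I\{y_t=1\}-c\kappa$. For small $\kappa$, the strong law of large numbers gives
$$\liminf_T\Gamma_T/T\ge\zeta x_{0,1}-c\kappa>0$$
almost surely. Meanwhile $1+\Pi_T$ is a nonnegative martingale, so it is almost surely bounded. Any outcome sequence with both properties proves the proposition. ∎
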